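# Orthogonal Jacobians Identify Two Sources (Typically)

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Mechanism Analysis (IMA) restricts nonlinear ICA to mixing functions whose Jacobian has orthogonal columns. Buchholz, Besserve and Schölkopf conjectured that typical models of this kind are identifiable from a single distribution. We prove the conjecture for two sources and any number of observed dimensions. This case has no local explanation, since spurious solutions exist near every interior point of every analytic model. We show that for a residual set of smooth mixing functions, no spurious $C^2$ solution exists globally. The sources may have any smooth positive densities, Gaussian ones included. For analytic models on closed rectangles we also give an explicit open and dense criterion: one mixed derivative must be nonzero at one corner. A counterexample with uniform sources shows that some condition is necessary.

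## 1. Introduction

Independent Component Analysis (ICA) asks whether independent sources can be recovered from their mixtures. For linear mixtures they can, provided at most one source is Gaussian [5]. For general nonlinear mixtures they cannot [13]. Recovery without supervision therefore needs a restriction on the model.

One prominent restriction is that the columns of the Jacobian be orthogonal. Variational Autoencoders (VAEs) with diagonal posteriors favor such decoders [19, 18], and Gresele et al. [10] made the restriction the basis of IMA. Whether it determines the sources has remained open [3, 9]. Buchholz et al. [3] found exceptions built from polar coordinates. They conjectured identifiability for typical models and left the precise statement for future work.

Counting equations shows what is special about two sources. An alternative to a model with $d$ sources consists of $d$ unknown functions. These must satisfy $\binom d2$ orthogonality equations and one density equation. For $d\ge3$ the system is overdetermined. For $d=2$ it is a determined hyperbolic system with infinitely many local solutions, so identifiability must have a global cause or come from the boundary.

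In this paper we find one cause of each kind. The first is focusing: the characteristic curves of a spurious solution are forced to collide. The second is an obstruction at a corner of the support. They give a generic theorem for smooth models and an explicit criterion for analytic ones.

## 2. Background

### 2.1. Independent Mechanism Analysis

Let $s_1,s_2$ be independent, with positive smooth densities on open intervals, bounded or not. Write $P$ for their joint law and $I$ for the product of the intervals. We observe $f(s)$, where $f\colon I\to B$ is a diffeomorphism onto a smooth surface $B\subset\mathbb R^n$, $n\ge2$. For $n=2$ the surface is an open set.

We call $f$ an *orthogonal coordinate transformation* (OCT) if $\partial_1f\cdot\partial_2f=0$ everywhere.

**Definition 1.** An *alternative* to $(f,P)$ is a pair $(g,P')$ such that:

- $P'$ is a product of positive $C^1$ densities on an open rectangle $I'$;
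- $g\colon I'\to B$ is a $C^2$ diffeomorphism and an OCT;
- $g_*P'=f_*P$.

The model $(f,P)$ is *identifiable* if, for every alternative, each component of $g^{-1}\circ f$ depends on only one source.

As in the function classes of [3], the two maps have the same codomain.

Let $\mathcal F(B)$ be the space of smooth OCT diffeomorphisms $I\to B$, with the topology of uniform convergence of all derivatives on compact sets. A subset is *residual* if it contains a countable intersection of open dense sets. The space $\mathcal F(B)$ is a Baire space (Suppl. A.1), so residual sets are dense.

### 2.2. VAEs and orthogonality

Suppose a decoder has Jacobian $J$ with columns $J_1,J_2$, and the encoder adds noise $\varepsilon\sim\mathcal N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$. Rolínek et al. [19] combine the AM–GM and Hadamard inequalities to obtain
$$\mathbb E|J\varepsilon|^2\ \ge\ 2\sigma_1\sigma_2|J_1||J_2|\ \ge\ 2\sigma_1\sigma_2\sqrt{\det J^\top J}.$$
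The logarithmic gap in the second inequality,
$$c(J)=\log\frac{|J_1||J_2|}{\sqrt{\det J^\top J}}\ \ge 0,$$
vanishes exactly when the columns are orthogonal. IMA [10, 9] adds this gap to the negative log-likelihood. Up to a constant, its objective is
$$\mathrm{KL}(f_*P\,\|\,g_*P')+\gamma\,\mathbb E_{z\sim f_*P}\,c\big(Dg(g^{-1}z)\big),\qquad\gamma>0.\tag{1}$$
For $n=2$, Reizinger et al. [18] derive an objective of this form as the limit of the VAE loss for small decoder noise.

### 2.3. Related work

The closest work is [3]. It proves identifiability when both models are conformal, extending [13]. For general OCTs it excludes analytic one-parameter deformations that leave a neighborhood of the boundary unchanged. Our alternatives need not be conformal, connected to $f$ by a deformation, or equal to $f$ anywhere.

Particular families of spurious solutions are excluded in [10] and, on manifolds, in [9]. Simon et al. [21] recently argued that orthogonality and independence yield identifiability. We do not use their argument, and Proposition 3 shows that a further condition is needed even for analytic maps and uniform sources. Manring and Huang [16] obtain identifiability from kinks in the source densities, whereas our densities are smooth.

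Several of our tools are classical.

- Area-preserving orthogonal nets are the stress trajectories of plane plasticity [20], and our equations (4) are Hencky's relations [11, 12] on a surface.
- Riccati equations along characteristics go back to Lax [15], and appear for closely related nets in [8, 4].
- Hölder bounds from non-crossing characteristics are known for scalar balance laws [6].
- Excluding a foliation by focusing is the method of converse KAM theory [17].
- The corner argument uses the characteristic rectangle identity from the Dirichlet problem for the wave equation [2, 14].

## 3. Results

### 3.1. Reformulating identifiability

Applying distribution functions coordinatewise, we may take both $P$ and $P'$ uniform on $Q=(0,1)^2$. This preserves orthogonality and the topology of $\mathcal F(B)$. Denote the coordinates of $Q$ by $(x,y)$ and set
$$\lambda=\frac{|f_x|}{|f_y|},\qquad \ell=\log\lambda,\qquad G=\lambda\,dx^2+\lambda^{-1}dy^2 .$$
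The metric $G$ is the metric of the data surface multiplied by the data density. Its area form is $dx\wedge dy$.

Write $g^{-1}\circ f=(u,v)$. After reflecting $v$ if necessary, equality of the distributions and orthogonality of $g$ read
$$u_xv_y-u_yv_x=1,\qquad u_xv_x+\lambda^2u_yv_y=0.\tag{2}$$
So the problem depends on $f$ only through $\ell$, whatever the value of $n$.

Put $\omega_1=\lambda^{1/2}dx$ and $\omega_2=\lambda^{-1/2}dy$. Then (2) says that, for some $C^1$ functions $\theta,r$ on $Q$,
$$du=e^{r}(\cos\theta\,\omega_1+\sin\theta\,\omega_2),\qquad dv=e^{-r}(-\sin\theta\,\omega_1+\cos\theta\,\omega_2).\tag{3}$$
Here $\theta$ is the angle between the two coordinate grids. The sources are recovered exactly when $\sin2\theta\equiv0$.

Let $E(\alpha)=(\lambda^{-1/2}\cos\alpha,\ \lambda^{1/2}\sin\alpha)$. The $G$-unit vector fields that bisect the alternative grid are
$$X=E(\theta+\pi/4),\qquad Y=E(\theta+3\pi/4).$$
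We call their integral curves *leaves*. The connection form and the Gauss curvature of $G$ are
$$\omega=-\tfrac12\big(\lambda\ell_y\,dx+\lambda^{-1}\ell_x\,dy\big),\qquad K=-\tfrac12\big((\lambda^{-1})_{xx}+\lambda_{yy}\big),$$
so that $d\omega=-K\,dx\wedge dy$.

**Proposition 1 (Characteristic form).** A $C^1$ pair $(\theta,r)$ arises from a $C^2$ map $(u,v)$ through (3) if and only if
$$X(\theta-r)=-\omega(X),\qquad Y(\theta+r)=-\omega(Y).\tag{4}$$

From now on, a *solution* is a $C^1$ pair satisfying (4). The true model corresponds to $\theta=0$, $r=-\ell/2$.

### 3.2. The problem with local arguments

**Proposition 2 (Local ambiguity).** If $\ell$ is analytic, then near each $z\in Q$ there are solutions with any prescribed value of $\theta(z)$.

> **For two sources, derivatives of the data density at an interior point cannot determine the directions of the sources.**

Some of these solutions extend globally. The polar examples of [3] degenerate on the boundary of the square, but regularity up to the boundary does not rule out ambiguity.

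**Proposition 3 (Global ambiguity).** There are analytic OCT embeddings $f,g$ of a closed square into $\mathbb R^2$ that push the uniform law to the same distribution, while both components of $g^{-1}\circ f$ depend on both sources. They can be chosen arbitrarily close to the identity.

The construction is given in Section 5.

### 3.3. The main results

> **Typically, the true grid is the only orthogonal solution that exists globally.**

**Theorem 1 (Main result).** Let $P$ be any source distribution as in Section 2.1. Let $B\subset\mathbb R^n$ be any smooth surface diffeomorphic to the plane. Then $(f,P)$ is identifiable for all $f$ in a residual subset of $\mathcal F(B)$.

For example, one may take $P$ Gaussian and $B=\mathbb R^2$. For bounded sources and analytic maps, we can replace genericity by a test.

**Theorem 2 (Corner criterion).** Let $f,g$ be real-analytic OCT embeddings of compact rectangles into $\mathbb R^n$. Let $P,P'$ be product laws whose densities are smooth and positive on these closed rectangles.

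(a) Suppose that $f_*P=g_*P'$ and
$$\partial_1\partial_2\log\frac{|\partial_1f|}{|\partial_2f|}\neq0\quad\text{at some corner.}\tag{5}$$
Then each component of $g^{-1}\circ f$ depends on only one source.

(b) Among such maps $f$, condition (5) is open and dense in the $C^k$ topology for every $k\ge3$.

Neither theorem imposes a genericity condition on $g$.

**Corollary 1.** Let $f$ belong to the residual set of Theorem 1, and fix any prior $P'$ as in Definition 1. Every minimizer of (1) over $C^2$ diffeomorphisms $g\colon I'\to B$ recovers the sources up to permutation and coordinatewise reparametrization.

## 4. Proof outline

### 4.1. Focusing the bisectors

Let $J(t)$ be the spacing of neighboring $X$-leaves. Equations (4) imply
$$J''+\tfrac12KJ=0 .$$
Positive curvature thus acts as a lens. Since leaves cannot cross, no leaf can pass through a lens that is too strong.

Now add to $\ell$ a thin ripple with unit normal $\nu$. To leading order, it changes $K$ by its second derivative times $\frac12(\nu_1^2/\lambda-\lambda\nu_2^2)$. For a leaf tangent to the ripple, this factor is proportional to $\sin2\theta$. The ripple therefore focuses the leaves of a spurious solution and spares those of the true one.

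We do not know the direction of the spurious leaves, so we use a circular ripple. Some leaf must graze it, and at the grazing point $\sin2\theta$ must be small.

The main difficulty is that $\theta$ might vary rapidly near the ripple. We exclude this with a Hölder estimate that depends only on the $C^1$ norm of $\ell$. Ripples placed along a frame then force $\theta$ to be nearly trivial on the whole frame. Finally, (4) carries this conclusion to the region inside.

### 4.2. Closing a loop at the corner

On the two edges meeting at a corner, both grids follow the boundary, so $\theta=0$ there. The lowest Taylor term of $\tan\theta$ solves the wave equation and must be a multiple of $(x+y)^k-(x-y)^k$ with $k$ even.

Two degrees higher there is a solvability condition, obtained by integrating over a characteristic rectangle with vertices on the axes. It says that the product of this multiple, the derivative (5), and a positive number is zero. Hence there is no lowest term.

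## 5. Examples

**An identifiable model.** Let $\Gamma$ be the unit-speed plane curve with curvature $\tau x$ at arclength $x$, with $\Gamma(0)=0$ and $\Gamma'(0)=(1,0)$. Let $N$ be its left unit normal. On a fixed compact rectangle and for small $\tau$, the map
$$q_\tau(x,y)=\Gamma(x)+yN(x)$$
is an analytic OCT embedding with $\lambda=1-\tau xy$. It tends to the identity as $\tau\to0$. Since $\ell_{xy}(0,0)=-\tau$, Theorem 2 applies whenever $\tau\ne0$ and the origin is a corner.

**A non-identifiable model (proof of Proposition 3).** Let $h=(u,v)$ be the time-$\tau$ flow of
$$(\sin x\cos y,\ -\cos x\sin y).$$
This flow is analytic and preserves area. It commutes with reflection in each line $x\in\pi\mathbb Z$ or $y\in\pi\mathbb Z$, and it preserves $[0,\pi]^2$.

By these symmetries, $u_y$ and $v_x$ vanish on all those lines. They also vanish at $\tau=0$. Their quotients by $\tau\sin x\sin y$ are therefore analytic and periodic. At $\tau=0$ the quotients equal $-1$ and $1$, respectively. For small $\tau\neq0$,
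$$\lambda^2:=-\frac{u_xv_x}{u_yv_y}=1+O(\tau)$$
is thus positive and analytic on the plane, and $h$ solves (2).

Apply Lemma 1 below to the coefficient $(\lambda-1)/(\lambda+1)$. It gives an analytic OCT $f$ with $|f_x|/|f_y|=\lambda$, which tends to the identity as $\tau\to0$. Take $g=f\circ h^{-1}$. All four entries of $Dh$ are nonzero inside the square. ∎

## 6. Discussion

We proved that typical two-source IMA models are identifiable from one distribution, although the density near an interior point does not determine the sources. The two proofs use information far out in the support or at its corners. This suggests that these regions matter when such models are fitted.

The results have limits. In Theorem 1, typicality is topological, and the perturbations that establish it lie outside any prescribed compact set. Alternatives that are only $C^1$, which the class in [3] allows, are not covered. Neither are alternatives that omit a slit from $B$. If the maps in Theorem 2 are merely smooth, our proof gives agreement of the grids to infinite order at the corner and nothing more. Corollary 1 concerns exact minimizers. We make no claim about three or more sources.

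# Supplementary Material

## A. Proofs

Distances and discs $D(z,R)$ are Euclidean. Leaves are parametrized by the flow of $X$ or $Y$. We write $\Delta F$ for the difference of the values of $F$ at two given points.

### A.1. Proof of Theorem 1

**Proof strategy.** We exhaust $Q$ by compact squares. For each square and tolerance, we find an open dense set of models all of whose solutions are nearly trivial on that square. We first deduce this from two propositions and then prove the propositions.

**Technical lemmas.** The first is the measurable Riemann mapping theorem together with elliptic regularity [1, 7].

**Lemma 1.** Let $\Omega$ be $\mathbb C$ or the unit disc. Let $\mu_k$ be smooth functions on $\Omega$ with $\sup|\mu_k|<1$ and $\sup|\mu_k|\to0$. There are smooth diffeomorphisms $w_k$ of $\Omega$ with $\partial_{\bar z}w_k=\mu_k\partial_zw_k$ that converge to the identity locally uniformly. If $\mu_k$ is real-analytic, so is $w_k$.

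**Lemma 2 (No focusing).** Let $\ell$ be smooth. Along any compact segment of an $X$-leaf of a solution,
$$\int K\zeta^2\,dt\le2\int\zeta'^2\,dt$$
for every Lipschitz $\zeta$ that vanishes at both ends.

*Proof.* The $G$-orthonormal frame $(X,Y)$ has connection form $\omega+d\theta$. Hence $b:=\operatorname{div}X=(\omega+d\theta)(Y)$. By (4), the form $\omega+d(\theta-r)$ vanishes on $X$ and equals $2b$ on $Y$. Since $\det(X,Y)=1$,
$$\omega+d(\theta-r)=2b\,\det(X,\cdot\,).\tag{6}$$

Let $\gamma(t,\sigma)$ be the flow of $X$ starting from a short transversal parametrized by $\sigma$. This is a $C^1$ map. Orient the transversal so that $J=\det(X,\partial_\sigma\gamma)>0$. Liouville's formula gives $J_t=bJ$.

The pullback of (6) is $2bJ\,d\sigma$. Integrate it around $[t_1,t_2]\times[\sigma_1,\sigma_2]$. The exact part contributes nothing, and Stokes' theorem for $\omega$ gives
$$\int_{\sigma_1}^{\sigma_2}\big[2bJ\big]_{t_1}^{t_2}\,d\sigma=-\int_{\sigma_1}^{\sigma_2}\!\!\int_{t_1}^{t_2}KJ\,dt\,d\sigma .$$
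All integrands are continuous, so $(bJ)_t=-KJ/2$ on every leaf. Equivalently, $b'+b^2=-K/2$. Therefore
$$\tfrac12\int K\zeta^2=\int\big(2b\zeta\zeta'-b^2\zeta^2\big)\le\int\zeta'^2.\qquad∎$$

**Lemma 3 (Small oscillation).** For every $M$ there are $\epsilon,C>0$ with the following property. Suppose that on a closed disc $D(z,R)$ we have $|\ell|\le M$ and $|\nabla\ell|\le m$, where $mR\le\epsilon$. Suppose that a solution has $\operatorname{osc}\theta\le\epsilon$ there. Then, for points of $D(z,R/C)$ at distance $s$,
$$|\Delta\theta|+|\Delta r|\le C\big(s/R+\sqrt{ms}\big).$$

*Proof.* The substitution $(x,y)\mapsto(cx,y/c)$ shifts $\ell$ by a constant and preserves $G,\theta,r$. So we may assume $\ell(z)=0$, changing $R$ and $m$ by factors that depend on $M$. Implicit constants below depend only on $M$.

Rotate the picture so that $X(z)$ is horizontal and $Y(z)$ is vertical. Work in a square centered at $z$ with side comparable to $R$. There the $X$-leaves are graphs with slope $O(\epsilon)$. The slope is a smooth function of $(\theta,\ell)$ whose $\theta$-derivative is $1+O(\epsilon)$. Up to sign, the same holds for $Y$-leaves as graphs over the vertical axis.

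Set $\mu_H(s)=Hs+A\sqrt{ms}$, where $A$ is a large constant to be fixed.

*Claim. If $\theta$ has modulus of continuity $\mu_H$ on a concentric square, then it has modulus $\mu_{H/2}$ after a margin of width $O(1/H)$ is removed.*

Take two points of the smaller square on a vertical line, at distance $s$. Put $\mu=\mu_H(s)$ and suppose that $|\Delta\theta|>\mu/4$. Then $\mu<4\epsilon$. The length $L=8s/\mu$ satisfies
$$s\le L\le8/H,\qquad mL\le8\mu/A^2 .$$

Consider any vertical pair at distance at most $s$ that lies within $O(L)$ of these points. The pair is joined by a $Y$-arc of length $O(s)$ followed by an $X$-arc of length $O(\epsilon s)$. By (4):

- on the $Y$-arc, $\Delta(\theta-r)=2\Delta\theta+O(ms)$;
- on the $X$-arc, $\Delta(\theta-r)=O(ms)$.

On the $X$-arc, the assumed modulus also gives $|\Delta\theta|=O(\sqrt\epsilon\,\mu)$. For the pair itself we obtain
$$\Delta(\theta-r)=2\Delta\theta+O(ms+\sqrt\epsilon\,\mu).\tag{7}$$

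Now slide the original pair along its two $X$-leaves, keeping it vertical, over a horizontal distance of at most $L$. By (4), $\Delta(\theta-r)$ changes by $O(mL)$. While the gap is at most $s$, equation (7) applies. It shows that the difference between the slopes of the two leaves equals the initial $\Delta\theta$ up to an error $O\big((\sqrt\epsilon+A^{-2})\mu\big)$.

Fix $\epsilon$ small and $A$ large. The difference of slopes then keeps its sign and exceeds $\mu/8$ in absolute value. In one of the two directions the gap decreases, and it closes within distance $L$. This contradicts uniqueness of integral curves for the $C^1$ field $X$.

Thus $|\Delta\theta|\le\mu_H(s)/4$ for vertical pairs. The same argument with $Y$-leaves and $\theta+r$ treats horizontal pairs. An arbitrary pair therefore satisfies $|\Delta\theta|\le\mu_H(s)/2\le\mu_{H/2}(s)$, which proves the claim.

Since $\theta$ is $C^1$, the modulus holds on the whole square with $H=2^kC'/R$ for some $k$. Apply the claim $k$ times. The margins sum to $O(R/C')$, so a large $C'$ leaves a square of comparable size. This proves the bound for $\theta$.

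Finally, join two nearby points by one $X$-arc and one $Y$-arc. On each arc, (4) gives $|\Delta r|\le|\Delta\theta|+O(ms)$. Since $ms=O(\sqrt{ms})$, the bound for $r$ follows. ∎

**Initial considerations.** The space $C^\infty(Q,B)$ is completely metrizable, and orthogonality is a closed condition. Being an embedding on a given compact square is an open condition. Among local diffeomorphisms, so is covering a given compact subset of $B$. Hence $\mathcal F(B)$ is a $G_\delta$ set and a Baire space. It is nonempty by the uniformization theorem.

Solutions have two symmetries. We may add a constant to $r$. We may also replace $(u,v)$ by $(v,-u)$, which sends $(\theta,r)$ to $(\theta+\pi/2,-r)$.

Set $\rho=r+\ell/2$. By (4),
$$X(\theta-\rho)=-\big(\omega+\tfrac12d\ell\big)(X),\qquad Y(\theta+\rho)=-\big(\omega-\tfrac12d\ell\big)(Y).$$
Direct substitution shows that both right-hand sides vanish when $\theta=0$. Consequently
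$$|X(\theta-\rho)|+|Y(\theta+\rho)|\le C|\theta|,\tag{8}$$
where $C$ depends only on a $C^1$ bound for $\ell$.

**Proof of Theorem 1.** We use the following two propositions.

**Proposition 4 (Equicontinuity).** Let $S,S'\subset Q$ be closed squares with $S\subset\operatorname{int}S'$. If $\|\ell\|_{C^1(S')}\le M$, then every solution satisfies
$$|\Delta\theta|+|\Delta r|\le C\sqrt s$$
for points of $S$ at distance $s$. The constant depends only on $M,S,S'$.

**Proposition 5 (Ripples).** Let $\ell_0$ be smooth, let $D$ be an open disc with closure in $Q$, and let $\delta>0$. There is $\varphi\in C_c^\infty(D)$ with $\|\varphi\|_{C^1}\le\delta$ and the following property. For every smooth $\ell$ sufficiently close to $\ell_0+\varphi$ in $C^2(\overline D)$, every solution has a point in $D$ at which $|\sin2\theta|\le\delta$.

For $j\ge3$ let $S_j=[1/j,1-1/j]^2$. Let $U_j$ be the set of $\ell\in C^\infty(Q)$ all of whose solutions on $Q$ satisfy $|\sin2\theta|\le1/j$ on $S_j$. Define
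$$V_j=\{f\in\mathcal F(B):\ \ell_f\in\operatorname{int}U_j\}.$$
Each $V_j$ is open, because $f\mapsto\ell_f$ is continuous.

If $f\in\bigcap_jV_j$, every solution has $\sin2\theta\equiv0$. Then $\theta$ is a constant multiple of $\pi/2$, and (3) gives identifiability. It remains to show that $V_j$ is dense.

*Step 1: placing the ripples.* Fix $f\in\mathcal F(B)$ and $i\ge j$, and write $\ell_0=\ell_f$. Consider the frame
$$F=S_{i+2}\setminus\operatorname{int}S_{i+1}.$$
For each $k$, choose finitely many discs in $F$ with disjoint closures and radii at most $1/k$, whose centers form a $1/k$-net of $F$. Apply Proposition 5 in each disc with $\delta=1/k$. Let $\varphi_k$ be the sum of the resulting ripples.

We claim that $\ell_0+\varphi_k\in\operatorname{int}U_j$ for all large $k$.

Suppose not. Along a subsequence, choose $\ell_k\notin U_j$ so close to $\ell_0+\varphi_k$ that Proposition 5 applies in every disc and $\ell_k\to\ell_0$ in $C^1(S_{i+3})$. There are corresponding solutions $(\theta_k,r_k)$ with
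$$\max_{S_j}|\sin2\theta_k|>1/j.\tag{9}$$

Using the symmetries, make their values at one point bounded. By Proposition 4, a subsequence converges uniformly on $S_{i+2}$ to a continuous pair $(\theta,r)$. Proposition 5 gives $\sin2\theta=0$ on $F$. Since $F$ is connected, we may assume by symmetry that $\theta=0$ there.

After adding constants, the potentials $(u_k,v_k)$ converge in $C^1$. On $F$ their limit satisfies $du=e^\rho dx$ and $dv=e^{-\rho}dy$. Locally, the first equation makes $\rho$ a function of $x$ alone, and the second makes it a function of $y$ alone. So $\rho$ is constant on $F$. We normalize the constant to zero.

*Step 2: moving inside the frame.* Let $x_*$ be the largest abscissa in $S_{i+2}$ such that $\theta=\rho=0$ on $S_{i+2}\cap\{x\le x_*\}$. Suppose it is not that of the right edge. For small $\tau>0$ and all large $k$, we have $|\theta_k|\le1/10$ on the strip
$$T=S_{i+2}\cap\{x_*\le x\le x_*+\tau\}.$$
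On $T$, the horizontal components of $X_k$ and $Y_k$ are bounded away from zero.

Follow either leaf leftwards from a point of $T$. Within time $O(\tau)$ it reaches the left, top or bottom edge of $T$. On these edges, $\theta_k$ and $\rho_k$ tend to zero uniformly. By (8), the quantity $e_k=\sup_T\max_\pm|\theta_k\pm\rho_k|$ satisfies
$$e_k\le o(1)+C\tau e_k .$$
For small $\tau$ this forces $e_k\to0$, contrary to the choice of $x_*$.

Hence $\theta=0$ on all of $S_{i+2}$. This contradicts (9) and proves the claim of Step 1.

*Step 3: realizing the perturbation.* Write $G_\ell$ for the metric belonging to $\ell$. A map $Q\to B$ is an OCT with logarithmic ratio $\ell$ exactly when it is conformal for $G_\ell$.

By uniformization, there is a smooth conformal diffeomorphism $\Psi\colon(Q,G_{\ell_0})\to\Omega$, where $\Omega$ is $\mathbb C$ or the unit disc. In this coordinate, the metrics $G_{\ell_0+\varphi_k}$ have smooth Beltrami coefficients that are supported in $\Psi(F)$ and tend to zero uniformly. Take $w_k$ from Lemma 1 and set
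$$f_k=f\circ\Psi^{-1}\circ w_k\circ\Psi .$$
This is a diffeomorphism onto $B$, and it is conformal for $G_{\ell_0+\varphi_k}$. So $f_k\in V_j$ for large $k$.

The maps $w_k$ are holomorphic on $\Psi(\operatorname{int}S_{i+1})$. By Cauchy's estimates, $f_k\to f$ on $S_i$ with all derivatives. Since $i$ was arbitrary, $V_j$ is dense. ∎

**Proof of Proposition 4.** Take $\epsilon$ from Lemma 3. By that lemma, it suffices to find a radius, depending only on $M,S,S'$, such that $\operatorname{osc}\theta\le\epsilon$ on every disc of that radius centered in $S$. Suppose a sequence of solutions $(\theta_k,r_k)$, for functions $\ell_k$, admits no such radius.

*Rescaling.* For $z\in\operatorname{int}S'$ put $d(z)=\operatorname{dist}(z,\partial S')$. Let $R_k(z)$ be the largest radius, at most $d(z)$, for which $\operatorname{osc}\theta_k\le\epsilon$ on the disc around $z$. The ratio $d/R_k$ is continuous and equals $1$ near $\partial S'$. It therefore attains a maximum $N_k$ at some point $z_k$, and $N_k\to\infty$.

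It follows that $R_k(z_k)\to0$ and that the oscillation on $D(z_k,R_k(z_k))$ equals $\epsilon$. Maximality also gives
$$R_k(z)\ge R_k(z_k)/2\qquad\text{whenever }|z-z_k|\le N_kR_k(z_k)/2 .$$

Magnify around $z_k$ by the factor $1/R_k(z_k)$. Equations (4) keep their form, and $\nabla\ell_k$ now tends to zero. Normalize the values at the origin and apply Lemma 3 with $m\to0$. A subsequence converges locally uniformly to a Lipschitz pair $(\theta,r)$ on the whole plane, and $\theta$ is not constant.

The limit of $\ell_k$ is a constant. By the substitution in Lemma 3 we may take it to be zero. Integral curves of the Lipschitz limit fields are unique, so they are limits of leaves. Hence $\theta-r$ is constant along $X$, and $\theta+r$ is constant along $Y$.

*The limit is constant.* Almost everywhere,
$$b:=\operatorname{div}X=Y\theta,\qquad\nabla(\theta-r)=2bY .$$
Let $\Phi_t$ be the bi-Lipschitz flow of $X$. For almost every $z$, its Jacobian is $J(t)=\exp\int_0^tb(\Phi_\sigma z)\,d\sigma$.

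Since $D\Phi_tX=X\circ\Phi_t$ and $Y\cdot w=\det(X,w)$, we have $D\Phi_t^\top(Y\circ\Phi_t)=J(t)Y$. Differentiating the identity $(\theta-r)\circ\Phi_t=\theta-r$ therefore gives
$$b(\Phi_tz)J(t)=b(z)$$
for almost every $(z,t)$. Thus $J'(t)=b(z)$ and $J(t)=1+tb(z)$.

Since $J$ is positive for all real $t$, we get $Y\theta=0$ almost everywhere. The same argument with the flow of $Y$ gives $X\theta=0$. So $\theta$ is constant, a contradiction. ∎

**Proof of Proposition 5.** All functions $\ell$ considered here satisfy $\|\ell-\ell_0\|_{C^1(\overline D)}\le1$. Proposition 4 then gives a uniform Hölder bound for all solutions near the center $z_0$ of $D$. Fix $R$ so small that $D(z_0,10R)$ lies in this neighborhood and the direction of $X$ varies on it by at most $1/10$, for every solution.

*The ripple.* Put
$$\varrho=|z-z_0|,\qquad\nu=\nabla\varrho,\qquad\chi=\nu_1^2/\lambda_0-\lambda_0\nu_2^2,\qquad\lambda_0=e^{\ell_0}.$$
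Choose a smooth $\psi$ supported in $[0,2]$, with $\psi''\ge0$ on $[0,1]$ and $\psi''\ge1$ on $[\frac12,1]$. For small $w>0$ define
$$\varphi=w^{5/4}\,\psi\Big(\frac{R-\varrho}{w}\Big)\,\chi .$$
Constants below are independent of $w$ and of the solution. We have
$$\|\varphi\|_{C^1}=O(w^{1/4}),\qquad\nabla^2\varphi=w^{-3/4}\psi''\chi\,\nu\nu^\top+O(w^{1/4}).$$

Suppose $\|\ell-\ell_0-\varphi\|_{C^2(\overline D)}\le w$. Then $\lambda-\lambda_0=O(w)$. Since $K=\frac12(\ell_{xx}/\lambda-\lambda\ell_{yy})+O(|\nabla\ell|^2)$,
$$K=\tfrac12w^{-3/4}\,\psi''\Big(\frac{R-\varrho}{w}\Big)\chi^2+O(1).\tag{10}$$
In particular, $K\ge-C$ wherever $\varrho\ge R-w$.

*A grazing leaf.* Fix a solution. Take Euclidean coordinates $(\xi,\eta)$ centered at $z_0$, with $X(z_0)$ horizontal. For $0\le\eta_0\le2R$, the $X$-leaf through $(0,\eta_0)$ is a graph over $|\xi|\le2R$ with slope at most $1/5$ in absolute value.

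This graph meets the closed disc $\{\varrho\le R-w\}$ when $\eta_0=0$ and misses it when $\eta_0=2R$. Take the largest $\eta_0$ for which it meets the disc. By continuous dependence, that graph avoids the open disc. It is therefore tangent to the circle at some point $z_*$. Parametrize it as $\gamma(t)$ with $\gamma(0)=z_*$.

At $z_*$ we have $\nu\perp X$. Substituting $X=E(\theta+\pi/4)$ gives
$$\chi(z_*)=\frac{\sin2\theta(z_*)}{|X(z_*)|^2}+O(w).\tag{11}$$
The Hölder bound gives $|\nu\cdot X|\le C\sqrt{|t|}$ along $\gamma$. Hence
$$R-w\le\varrho(\gamma(t))\le R-w+C|t|^{3/2}.$$
So $\psi''\ge1$ in (10) for $|t|\le cw^{2/3}$.

*Focusing.* Suppose $|\sin2\theta(z_*)|>\delta$. For small $w$, equation (11) gives $|\chi|\ge c\delta$ on this piece of the leaf. Choose $t_0>0$, independent of $w$, such that $\gamma([-t_0,t_0])$ stays in the graph. Apply Lemma 2 with $\zeta=1-|t|/t_0$. By (10),
$$c\,\delta^2w^{-3/4+2/3}-C\ \le\ \int K\zeta^2\,dt\ \le\ \frac4{t_0}.$$
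The left side grows like $w^{-1/12}$, so this fails for all sufficiently small $w$. The threshold does not depend on the solution. Taking $w$ also small enough that $\|\varphi\|_{C^1}\le\delta$ completes the proof. ∎

### A.2. Proof of Theorem 2

**Initial considerations.** The two distributions have the same support, so $g^{-1}\circ f$ is a diffeomorphism of closed rectangles. It is analytic, because $g$ has analytic local left inverses. It maps corners to corners and edges to edges.

We will show that, up to a permutation, its two off-diagonal derivatives vanish to infinite order at the corner in (5). Analyticity then makes them vanish identically. Both this vanishing and condition (5) are preserved by smooth coordinatewise reparametrizations, so we may use the setting of Section 3.1.

Place the corner at the origin and rescale so that $\lambda(0)=1$. After symmetries of the rectangles, $u=0$ on $\{x=0\}$, $v=0$ on $\{y=0\}$, and $u_x,v_y>0$ near the origin. Put $\kappa=\ell_{xy}(0)\ne0$ and $t=\tan\theta$. By (3),
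$$u_y=u_xt/\lambda,\qquad v_x=-\lambda t\,v_y,\qquad u_xv_y=(1+t^2)^{-1}.\tag{12}$$
In particular, $t=0$ on both edges. Below, $O_k$ denotes a smooth function whose Taylor series at the origin has no terms of degree less than $k$.

**Proof of Theorem 2(a).** By (12), it suffices to show that $t$ vanishes to infinite order. Suppose its order is a finite number $k$. The edge conditions imply $k\ge2$.

*Step 1: a scalar equation.* Set $p=\log u_x$ and $q=\log v_y$. From (12),
$$p_y=(t/\lambda)_x+(t/\lambda)p_x,\qquad q_x=-(\lambda t)_y-\lambda t\,q_y,\qquad p+q=-\log(1+t^2).$$
The first two equations give $p_y=t_x+O_k$ and $q_x=-t_y+O_k$. The third then gives $p_x=t_y+O_k$ and $q_y=-t_x+O_k$.

Differentiate the first equation in $x$ and the second in $y$, add them, and compare with the third. Since $2k-1\ge k+1$, we obtain
$$(t/\lambda)_{xx}-(\lambda t)_{yy}=-2(t^2)_{xy}+O_{k+1}.\tag{13}$$

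*Step 2: removing first-order terms.* Put $\alpha(x)=1/\lambda(x,0)$ and $\beta(y)=\lambda(0,y)$, and write $\lambda=\Lambda\beta/\alpha$. Define
$$\xi=\int_0^x\frac{dx}{\alpha},\qquad\eta=\int_0^y\frac{dy}{\beta},\qquad T=(\alpha\beta)^{1/2}t .$$
Then $\Lambda=1+\kappa\xi\eta+O_3$. For any function $F$,
$$\alpha^{3/2}\big(\alpha^{1/2}F\big)_{xx}=F_{\xi\xi}+W_1(\xi)F$$
with a smooth $W_1$ that does not depend on $F$. The analogous identity holds in $y$, with a function $W_2(\eta)$.

After multiplication by $(\alpha\beta)^{3/2}$, the left side of (13) becomes
$$(T/\Lambda)_{\xi\xi}-(\Lambda T)_{\eta\eta}+W_1T/\Lambda-W_2\Lambda T .$$
With $c=W_1(0)-W_2(0)$, it follows that
$$T_{\xi\xi}-T_{\eta\eta}-\kappa(\partial_\xi^2+\partial_\eta^2)(\xi\eta T)+cT+2(T^2)_{\xi\eta}=O_{k+1}.\tag{14}$$

*Step 3: the lowest term.* Let $T_j$ be the homogeneous Taylor term of $T$ of degree $j$. Every $T_j$ vanishes on both axes, and $T_k\ne0$.

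In degree $k-2$, equation (14) is the wave equation for $T_k$. So $T_k$ is a combination of $(\xi+\eta)^k$ and $(\xi-\eta)^k$. Vanishing on the axes forces $k$ to be even and
$$T_k=A\big((\xi+\eta)^k-(\xi-\eta)^k\big),\qquad A\ne0 .$$
The polynomial $T_k/A$ is odd in each variable and has nonnegative coefficients.

*Step 4: the obstruction.* The degree-$k$ part of (14) is a polynomial identity. Integrate it over $\Diamond=\{|\xi|+|\eta|\le1\}$.

For any polynomial $F$, passing to the variables $\xi\pm\eta$ gives
$$\int_\Diamond(F_{\xi\xi}-F_{\eta\eta})=2\big(F(1,0)+F(-1,0)-F(0,1)-F(0,-1)\big).$$
This is zero for $F=T_{k+2}$. The term $cT_k$ is odd in $\xi$ and integrates to zero. The quadratic term contributes only when $k=2$. It is then a multiple of $\xi\eta$ and also integrates to zero. What remains is
$$\kappa\int_\Diamond(\partial_\xi^2+\partial_\eta^2)(\xi\eta T_k)=0 .$$
The integrand is $A$ times a nonzero polynomial in $\xi^2,\eta^2$ with nonnegative coefficients. Hence $\kappa A=0$, a contradiction. ∎

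**Proof of Theorem 2(b).** Condition (5) involves three derivatives of $f$, so it is open. For density there are two cases.

If $\ell_{xy}\not\equiv0$, its zero set is nowhere dense. Precompose $f$ with a coordinatewise affine map onto a slightly smaller rectangle that has a corner outside this set.

If $\ell_{xy}\equiv0$, then $\ell$ is the sum of a function of $x$ and a function of $y$. Hence $f=f_0\circ\sigma$, where $f_0$ is conformal and $\sigma=(\sigma_1(x),\sigma_2(y))$ is analytic and sends a corner to the origin. The map $f_0$ extends analytically and conformally beyond its rectangle.

With $q_\tau$ from Section 5, the maps $f_0\circ q_\tau\circ\sigma$ are analytic OCT embeddings for small $\tau$, and they converge to $f$ in every $C^k$. At the corner, their derivative (5) equals $-\tau\sigma_1'\sigma_2'\ne0$. ∎

### A.3. Other proofs

**Proof of Proposition 1.** Denote the bracketed forms in (3) by $\omega_1',\omega_2'$, and let $e_1',e_2'$ be the dual frame. Put $\varpi=\omega+d\theta$. Direct differentiation gives
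$$d\omega_1'=\varpi\wedge\omega_2',\qquad d\omega_2'=-\varpi\wedge\omega_1'.$$
The forms $e^r\omega_1'$ and $e^{-r}\omega_2'$ are therefore closed exactly when
$$e_2'r=\varpi(e_1'),\qquad e_1'r=\varpi(e_2').$$
Since $X=(e_1'+e_2')/\sqrt2$ and $Y=(e_2'-e_1')/\sqrt2$, the sum and difference of these equations are (4). Closed $C^1$ forms on $Q$ have $C^2$ potentials. ∎

**Proof of Proposition 2.** Prescribe constant values of $\theta$ and $r$ on a line through $z$ that is transversal to the resulting $X(z)$ and $Y(z)$. Equations (4) can then be solved for the normal derivatives of $\theta-r$ and $\theta+r$. The Cauchy–Kovalevskaya theorem provides a local analytic solution. ∎

**Proof of Corollary 1.** Both terms of (1) are nonnegative. They vanish when $g$ is $f$ composed with the coordinatewise map that takes $P'$ to $P$. Every minimizer therefore makes both terms vanish. By continuity it is an OCT, so it is an alternative in the sense of Definition 1, and Theorem 1 applies. ∎

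## References

[1] L. Ahlfors and L. Bers. Riemann's mapping theorem for variable metrics. *Ann. of Math.*, 1960.

[2] D. Bourgin and R. Duffin. The Dirichlet problem for the vibrating string equation. *Bull. Amer. Math. Soc.*, 1939.

[3] S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022. arXiv:2208.06406.

[4] M. Chuaqui and J. Gevirtz. Constant principal strain mappings on 2-manifolds. *SIAM J. Math. Anal.*, 2000.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[6] C. Dafermos. Continuous solutions for balance laws. *Ricerche di Matematica*, 2006.

[7] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton, 2009.

[8] J. Gevirtz. On planar mappings with prescribed principal strains. *Arch. Rational Mech. Anal.*, 1992.

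[9] S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, and B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438, 2023.

[10] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

[11] H. Hencky. Über einige statisch bestimmte Fälle des Gleichgewichts in plastischen Körpern. *Z. Angew. Math. Mech.*, 1923.

[12] R. Hill. *The Mathematical Theory of Plasticity*. Oxford, 1950.

[13] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

[14] F. John. The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.*, 1941.

[15] P. Lax. Development of singularities of solutions of nonlinear hyperbolic partial differential equations. *J. Math. Phys.*, 1964.

[16] I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

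[17] R. MacKay and I. Percival. Converse KAM: Theory and practice. *Comm. Math. Phys.*, 1985.

[18] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022. arXiv:2206.02416.

[19] M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019. arXiv:1812.06775.

[20] M. Sadowsky. Equiareal pattern of stress trajectories in plane plastic strain. *J. Appl. Mech.*, 1941.

[21] M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
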